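\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\expect}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\script}[1]{\mathcal{#1}}
\newcommand{\Q}{\mathbb{Q}}

\title{Optimal Power-Delay Tradeoffs for Dynamic Compression and\\
Wireless Transmission under Long-Range Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a wireless node that spends power both to compress sensor data and to
send it over a fading link. For i.i.d.\ arrivals and channels, Neely and Sharma
showed that average power within $O(1/V)$ of the minimum is achievable with
average backlog $O(V)$. We replace $O(V)$ by an explicit function $B(V)$ that
applies to every compression table and rate-power curve, and to inputs with any
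Hurst parameter $H\in[1/2,1)$. One algorithm achieves backlog $O(B(V))$ without
dropping data and without knowing the probabilities or $H$. For nondegenerate
i.i.d., Markov, and long-range dependent Gaussian inputs, we prove that every
causal policy needs backlog $\Omega(B(V))$. In particular, the classical
logarithmic, square root, and linear laws become $(\ln V)^{1/(2-2H)}$,
$V^{H/(2-2H)}$, and $V^{H/(1-H)}$, with no logarithmic gaps. The algorithm keeps
a layered reserve of data, and the width of each layer is a virtual queue.
\end{abstract}

\section{Introduction}

We study a slotted wireless link that serves $N$ sensors. On each slot a
controller sees the number of new packets and the channel state. It selects a
method for compressing the packets and a power level for transmitting queued
bits. Let $P_{av}^*$ be the infimum of the average power over policies that keep
the queue stable. Our goal is to find how much average backlog, and hence delay,
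is needed to operate within $1/V$ of $P_{av}^*$, and to achieve this without
statistical knowledge.

The model is due to Neely and Sharma \cite{ns}. Their main result (Theorem 2 of
\cite{ns}) gives backlog $O(V)$ for i.i.d.\ inputs. Sharper results are known
for related systems with special cost curves. Work in \cite{bg} proves an
$\Omega(\sqrt V)$ lower bound when power is strictly convex in rate. Work in
\cite{neely07} achieves $O(\sqrt V\ln V)$ without knowing the probabilities, and
$O(\ln V)$ for piecewise linear curves; see also \cite{neely14}. Place-holder
bits are used in \cite{hn} to obtain $O(\ln^2V)$ and $O(\sqrt V\ln^2V)$ in
general networks, at the expense of dropping some packets. Lower bounds for
monotone policies appear in \cite{vm}. Recent work in \cite{qv} obtains the exact
orders $\sqrt V$ and $\ln V$ for a birth-death queue with a known reward
function. For Markov arrivals with known statistics, the tradeoff is computed by
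linear programming in \cite{zhao}.

These results concern inputs with short memory, and each scaling law requires a
particular shape of the cost curve. However, measured traffic is often
long-range dependent \cite{leland}: its fluctuations over $n$ slots have size
$n^H$ with $H>1/2$. The sample path bounds of \cite{universal,lm} allow arbitrary
inputs, but they do not identify the best tradeoff for a given input process.

In this paper we determine that tradeoff up to a constant factor. Let
$\delta_+(z)$ and $\delta_-(z)$ be the average rates at which the queue can be
filled and drained at a cost of $z$ units of excess power per slot. Let
$\chi\in\{0,1\}$ indicate whether idling the transmitter can be strictly
suboptimal. (Precise definitions are in Section \ref{section:minimum}.) Define
\begin{equation}\label{eq:B}
B(V)=\delta_-(1/V)^{-\alpha}
+\chi\int_0^{\ln V}\frac{u^{\nu-1}\,du}{\delta_+(e^u/V)^{\alpha}},
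\qquad \alpha=\frac{H}{1-H},\quad \nu=\frac1{2-2H}.
\end{equation}
We give an algorithm with power at most $P_{av}^*+1/V$ and backlog $O(B(V))$, and
we prove a matching lower bound. No smoothness or curvature is assumed. For
i.i.d.\ inputs we always have $B(V)=O(V)$, which recovers the tradeoff of
\cite{ns}. Three special cases, with $\chi=1$, are:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}\hline
Operating point & $H=1/2$ & General $H$\\ \hline
Time sharing between options & $\ln V$ & $(\ln V)^{1/(2-2H)}$\\ \hline
Smooth and curved & $\sqrt V$ & $V^{H/(2-2H)}$\\ \hline
Corner & $V$ & $V^{H/(1-H)}$\\ \hline
\end{tabular}
\end{center}
We know of no earlier publication that gives the last column, or the formula
(\ref{eq:B}) for general curves.

Several ingredients are borrowed. Steering the queue upward below a threshold and
downward above it comes from \cite{bg,neely07}, and steering harder near the
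empty state is used in \cite{qv}. Learning a Lagrange multiplier from empirical
frequencies is from \cite{hlh}, and virtual queues are from \cite{neely06}. The
exponents $\alpha$ and $\nu$ occur in the analysis of an uncontrolled queue with
fractional Brownian input \cite{norros}. The new elements are a reserve of
$O(\ln\ln V)$ layers whose widths tune themselves, and a converse that forces
any causal policy to hold the sum of these widths.

Section \ref{section:model} gives the model. Section \ref{section:minimum}
defines the terms of (\ref{eq:B}) and states the lower bound. Section
\ref{section:algorithm} presents and analyzes the algorithm, and Section
\ref{section:examples} derives the table above.

\section{System Model}\label{section:model}

On slot $t$, a number $A(t)\in\{0,\ldots,N\}$ of packets arrive, each with $b$
bits. The controller picks an option $k(t)\in\script K=\{0,\ldots,K\}$. This
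produces $R(t)\ge0$ bits and uses power $P_{comp}(t)\ge0$. Given $A(t)=a$ and
$k(t)=k$, these two values are drawn afresh from a fixed distribution with known
means $m(a,k)$ and $\phi(a,k)$. The second moment of $R(t)$ under each such
distribution is at most $\sigma^2$. As in \cite{ns}, we have
$m(a,k)\le m(a,0)=ab$ and $\phi(a,0)=0$.

\subsection{Data Transmission and Queueing}

The channel state $S(t)$ lies in a finite set $\script S$. The controller picks
$P_{tran}(t)$ from a compact set $\script P\subseteq[0,P_{max}]$ that contains
$0$ and $P_{max}$, and obtains the rate $\mu(t)=C(P_{tran}(t),S(t))\ge0$. The
known function $C(P,s)$ is continuous in $P$, vanishes at $P=0$, and is largest
at $P=P_{max}$. The backlog starts at $U(0)=0$ and satisfies
\[
U(t+1)=\max[U(t)-\mu(t),0]+R(t).
\]
Let $\mu_{max}=\max_sC(P_{max},s)$ and $G=Nb+\mu_{max}$.

\subsection{Stochastic Assumptions and the Control Objective}

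The \emph{input} $\omega(t)=(A(t),S(t))$ is a stationary process on a finite set
$\Omega$. Each state of $\Omega$ has probability at least $p_{min}>0$, and each
$s\in\script S$ occurs. Compression outcomes and random decisions are generated
from random variables independent of the input. We assume
\[
0<r_{min}=\expect{\min_km(A(t),k)}<r_{max}=\expect{C(P_{max},S(t))}.
\]
In place of independence over slots, we use the following condition.

\begin{assum}\label{as:H}
There are $H\in[1/2,1)$ and $c_0>0$ such that for all $g:\Omega\to[-1,1]$, all
$n\ge1$, and all $x\ge0$:
\[
\Pr\left[\sum_{t=0}^{n-1}\big(g(\omega(t))-\expect{g(\omega(0))}\big)\ge x\right]
\le c_0\exp\left(-\frac{x^2}{c_0n^{2H}}\right).
\]
\end{assum}

For a process $X(t)\ge0$, write
$\overline X=\limsup_{T\to\infty}\frac1T\sum_{t<T}\expect{X(t)}$. If $X(t)$ can
decrease by at most a constant per slot, then
\begin{equation}\label{eq:rate}
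\overline X<\infty\quad\Longrightarrow\quad\expect{X(T)}=o(T).
\end{equation}
Indeed, a mean of order $T$ at time $T$ would persist for order $T$ slots.

A policy is \emph{causal} if its decisions on slot $t$ use only the input up to
slot $t$, past outcomes, and private randomness. It may know all distributions.
Let $P_{tot}=P_{comp}+P_{tran}$. The objective is to minimize $\overline U$ over
causal policies with $\overline P_{tot}\le P_{av}^*+1/V$. Throughout, $c$ and $c'$
are positive constants that can change from line to line. They depend on the
system and the input law, but not on $V$, the policy, or any time or layer index.

\subsection{Discussion of the System Model}

Two families of inputs are of particular interest. A \emph{Markov input} is a
stationary irreducible Markov chain on $\Omega$, and for it we set $H=1/2$. This
includes the i.i.d.\ inputs of \cite{ns}.

A \emph{Gaussian input} has the form $\omega(t)=F(Y(t),\zeta(t))$. Here $F$ is
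measurable, $\zeta(t)$ is i.i.d.\ and independent of $Y$, and $Y(t)$ is a
stationary Gaussian sequence with mean zero and variance one. Its spectral
density $f$ satisfies
\begin{equation}\label{eq:spectrum}
c|u|^{1-2H}\le f(u)\le c'|u|^{1-2H}\qquad(0<|u|\le\pi).
\end{equation}
Fractional Gaussian noise is an example. The process $Y(t)$ can represent the
activity of the sensed field, the shadowing on the link, or both.

\begin{lem}\label{lem:inputs}
Markov inputs and Gaussian inputs satisfy Assumption \ref{as:H}.
\end{lem}
\begin{proof} See Appendix A. \end{proof}

\section{Minimum Average Power and Backlog}\label{section:minimum}

\subsection{The Functions $\delta_+(z)$ and $\delta_-(z)$}

An \emph{action} $x$ is a probability distribution on
$\script K\times\script P$. In state $\omega=(a,s)$, its \emph{power}
$y(\omega,x)$ is the mean of $\phi(a,k)+P$, and its \emph{drift} $d(\omega,x)$ is
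the mean of $m(a,k)-C(P,s)$. For each $\omega$, the achievable pairs $(y,d)$ form
a compact convex set, with $-\mu_{max}\le d\le Nb$.

The value $P_{av}^*$ of \cite{ns} is the minimum of
$\expect{y(\omega,x_\omega)}$ over actions $(x_\omega)$ with
$\expect{d(\omega,x_\omega)}\le0$. Since $r_{min}<r_{max}$, convex duality gives
\[
P_{av}^*=\max_{\lambda\ge0}q(\lambda),\qquad q(\lambda)=\expect{q_\omega(\lambda)},
\qquad q_\omega(\lambda)=\min_x\,[y(\omega,x)+\lambda d(\omega,x)],
\]
and the maximizers form a compact interval $\Lambda^*$. Let $\lambda^*$ be its
midpoint. Since $r_{min}>0$, we have $P_{av}^*>0=q(0)$, and so $\lambda^*>0$.
Define the \emph{excess} of an action at price $\lambda$ by
\[
\rho_\lambda(\omega,x)=y(\omega,x)+\lambda d(\omega,x)-q_\omega(\lambda),
\qquad \rho=\rho_{\lambda^*}.
\]
It is the sum of a compression part and a transmission part, both non-negative.

\begin{defn}
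For $z\ge0$, let $d_+(\omega,z)$ and $d_-(\omega,z)$ be the largest and smallest
drifts of actions with $\rho(\omega,x)\le z$. The \emph{filling rate} and the
\emph{draining rate} are
\[
\delta_+(z)=\expect{d_+(\omega,z)},\qquad \delta_-(z)=-\expect{d_-(\omega,z)}.
\]
Set $\chi=1$ if $\lambda^*C(P,s)>P$ for some $P\in\script P$ and
$s\in\script S$, and set $\chi=0$ otherwise.
\end{defn}

Write $g_\pm(\omega)=d_\pm(\omega,0)$. Because the excess separates, we have
$g_\pm(a,s)=m_\pm(a)-\mu_\pm(s)$, where $m_\pm(a)$ and $\mu_\pm(s)$ are a mean
output and a rate that are optimal at price $\lambda^*$. Note that $m_\pm(0)=0$
and $\expect{m_\pm(A(t))}\ge r_{min}$. If $\chi=1$, then $\mu_+(s)>0$ for some
$s$.

\subsection{Structural Properties of $\delta_+(z)$ and $\delta_-(z)$}

\begin{lem}\label{lem:structure}
(a) The functions $\delta_\pm$ are concave, non-decreasing, continuous at $0$,
and take values in $[0,G]$. Further, $\delta_\pm(Mz)\le M\delta_\pm(z)$ for
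$M\ge1$, and $\delta_\pm(z)\ge cz$ for $z\le1$.

(b) For all $\lambda\ge0$ we have
$\rho_\lambda\le2\rho+G\,\mathrm{dist}(\lambda,\Lambda^*)$.
\end{lem}
\begin{proof}
(a) Monotonicity and the bound $G$ are clear. Concavity and continuity at $0$
hold because the set of pairs $(y,d)$ is convex and compact. The values
$g_+(\omega)$ and $g_-(\omega)$ are the left and right derivatives of $q_\omega$
at $\lambda^*$. Since $\lambda^*>0$ maximizes $q$, this gives
$\delta_\pm(0)\ge0$. For large $z$ every action is allowed, so that
$\delta_+(z)=b\expect{A(t)}>0$ and $\delta_-(z)=r_{max}-r_{min}>0$. The last two
claims now follow from concavity.

(b) The $q_\omega$ are concave and their average is constant on $\Lambda^*$, so
each is affine there. Thus for $\lambda\in\Lambda^*$ we have
$\rho_\lambda\le\rho_\lambda+\rho_{2\lambda^*-\lambda}=2\rho$. Finally,
$\rho_\lambda$ is $G$-Lipschitz in $\lambda$, because its slope is a difference
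of two drifts.
\end{proof}

In particular, $B(V)\ge G^{-\alpha}$ and $B(V)=O(V^\alpha)$.

\subsection{Minimum Average Backlog}

A lower bound requires that the input actually move the queue.

\begin{defn}\label{def:nondeg}
A Markov input is \emph{nondegenerate} if every state has a positive
self-transition probability and $(0,s)\in\Omega$ for all $s\in\script S$. A
Gaussian input is \emph{nondegenerate} if $\expect{Y(0)g_\pm(\omega(0))}\ne0$ for
both signs and, when $\chi=1$, there is a real $v$ with
$\expect{g_+(F(Y(0)+v,\zeta(0)))}<0$.
\end{defn}

For i.i.d.\ inputs this only asks that a slot without arrivals be possible in
every channel state. For a Gaussian example, let $(A'(t),S(t))$ be i.i.d.\ and
independent of $Y$, and let $A(t)=A'(t)1\{Y(t)>y_0\}$. Then
\[
\expect{Y(0)g_\pm(\omega(0))}=\expect{Y(0)1\{Y(0)>y_0\}}\expect{m_\pm(A'(0))}>0,
\]
and the shifted mean of $g_+$ tends to $-\expect{\mu_+(S(0))}$ as $v\to-\infty$.
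This input is therefore nondegenerate for every table and curve in our model.

\begin{thm}\label{thm:converse} (Minimum Average Backlog)
For a nondegenerate Markov or Gaussian input, there are constants $c>0$ and $V_0$
such that for all $V\ge V_0$, every causal policy with
$\overline P_{tot}\le P_{av}^*+1/V$ has
\[
\overline U\ge cB(V).
\]
\end{thm}
\begin{proof} See Appendix B. \end{proof}

The first term of $B(V)$ is the backlog left by ordinary bursts, which must be
drained slowly. The second is a reserve against lulls, during which cheap
transmission opportunities would otherwise go unused. In a lull of probability
about $e^{-u}$, a policy can afford an excess of about $e^u/V$ per slot. What
this excess cannot offset must already be stored when the lull begins.

\section{The Dynamic Compression Algorithm}\label{section:algorithm}

Fix $V\ge e$. Let $J=\lfloor\log_2\ln V\rfloor$ and $\kappa=V^{-2}$. For
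$j\in\{0,\ldots,J\}$, define a budget and a target frequency:
\[
z_j=\frac{\exp(2^j)}{8V},\qquad \beta_j=\exp(-2^{j+2}).
\]
The algorithm keeps virtual queues $L_0(t),\ldots,L_J(t)$, initially zero. They
are the widths of the layers of the reserve, and they define thresholds
\[
\theta_j(t)=\mu_{max}+\sum_{i=j}^JL_i(t),\qquad j\in\{0,\ldots,J+1\}.
\]

\emph{The Layered Reserve Algorithm}:

\emph{\underline{Pricing}:} Set $\lambda(0)=0$. For $2^i\le t<2^{i+1}$, let
$\lambda(t)$ be the smallest maximizer of $\sum_{r<2^i}q_{\omega(r)}(\lambda)$
over $\lambda\in[0,i]$.

\emph{\underline{Compression and Transmission}:} The \emph{level} of slot $t$ is
the largest $j$ with $L_j(t)>0$ and $U(t)<\theta_j(t)$.
\begin{itemize}
\item If the level is $j$, choose an action of largest drift subject to
$\rho_{\lambda(t)}(\omega(t),x)\le z_j$.
\item If there is no such $j$, choose an action of smallest drift subject to
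$\rho_{\lambda(t)}(\omega(t),x)\le z_0$.
\end{itemize}
If $U(t)<\mu_{max}$, \emph{override} the chosen action by setting its
transmission power to zero. Call the result $x(t)$, and draw
$(k(t),P_{tran}(t))$ from it.

\emph{\underline{Width Update}:} Let $I_j(t)=1$ if
$\rho_{\lambda(t)}(\omega(t),x(t))>2z_j$, and $I_j(t)=0$ otherwise. Set
\begin{equation}\label{eq:L}
L_j(t+1)=\max[L_j(t)+\kappa(I_j(t)-\beta_j),0].
\end{equation}

Each decision optimizes a linear function under one linear constraint, so a
mixture of two pairs $(k,P)$ suffices. The algorithm uses only $V$, the functions
$m$, $\phi$, $C$, and its observations.

\begin{thm}\label{thm:performance} (Algorithm Performance)
Under Assumption \ref{as:H}, there are constants $c$ and $V_0$ such that for all
$V\ge V_0$ the Layered Reserve Algorithm yields
\begin{align}
\overline P_{tot}&\le P_{av}^*+1/V,\label{eq:power}\\
\overline U&\le cB(V).\label{eq:backlog}
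\end{align}
\end{thm}

By Theorem \ref{thm:converse}, this backlog is optimal up to a factor independent
of $V$ for all nondegenerate Markov and Gaussian inputs. The Hurst parameter
appears in the bound but not in the algorithm. The update (\ref{eq:L}), a
constant-step form of the quantile recursion of \cite{rm}, finds widths of the
correct order by itself.

\subsection{Lyapunov Performance Analysis for Theorem \ref{thm:performance}}

We use the following estimate, which has the Weibull form familiar from
\cite{norros}.

\begin{lem}\label{lem:max}
Suppose every sum of $n$ consecutive terms of a sequence $X(r)$ is at least $x$
with probability at most $c'\exp(-x^2/(c'n^{2H}))$, for all $x\ge0$. For
$0<\gamma\le G$ let
$Z(t)=\max_{0\le t'\le t}\sum_{r=t'}^{t-1}(X(r)-\gamma/4)$. Then for all $t$ and
all $u\ge0$:
\[
\expect{(Z(t)-u\gamma^{-\alpha})^+}\le c\gamma^{-\alpha}\exp(-u^{1/\nu}/c),
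\]
where $c$ depends only on $c'$, $H$, and $G$.
\end{lem}
\begin{proof} See Appendix D. \end{proof}

The override ensures that $\mu(t)\le U(t)$. Hence, with $d(t)=d(\omega(t),x(t))$,
\[
U(t+1)=U(t)+d(t)+\xi(t).
\]
Given the whole input sequence, $\xi(t)$ is a martingale difference with variance
at most $c$. It is the centered version of the non-negative variable
$R(t)+\mu_{max}-\mu(t)$. The inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ thus
bounds the conditional mean of $\exp(-v\xi(t))$ by $\exp(cv^2)$ for $v\ge0$.
By Chernoff's bound, for any $n$ consecutive slots,
\begin{equation}\label{eq:noise}
\Pr\Big[-\sum\xi(r)\ge x\Big]\le\exp(-x^2/(cn))\le\exp(-x^2/(cn^{2H})).
\end{equation}

Define $\gamma_j=\delta_+(z_j/4)$ and $\gamma=\delta_-(z_0/4)$. These are at
least $c/V$ by Lemma \ref{lem:structure}. Each threshold moves by at most
$\eta=(J+1)\kappa$ per slot. Take $V_0$ so large that
$\eta\le\min[1,\gamma/4,\gamma_0/4]$.

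\begin{lem}\label{lem:settle} (Learning the Price)
Let $\tau$ be the first time such that
$\mathrm{dist}(\lambda(t),\Lambda^*)\le z_0/(2G)$ for all $t\ge\tau$, and let
$\Gamma=\tau+\sum_{t<\tau}R(t)$. Then $\expect{\Gamma^2}<\infty$. For $t\ge\tau$:
\begin{align}
d(t)&\ge d_+(\omega(t),z_j/4)&&\text{if the level is at least $j$},\label{eq:up}\\
d(t)&\le d_-(\omega(t),z_0/4)&&\text{if $U(t)\ge\theta_0(t)$}.\label{eq:down}
\end{align}
\end{lem}
\begin{proof}
There are at most two points $\lambda\ge0$ at distance $z_0/(2G)$ from
$\Lambda^*$, and at these points $q(\lambda)<q(\lambda^*)$. The same strict
inequalities hold for the empirical version of $q$ when the state frequencies are
within some fixed distance of their means. If also $i\ge\lambda^*$, concavity
places $\lambda(2^i)$ within $z_0/(2G)$ of $\Lambda^*$. By Assumption \ref{as:H},
the probability of failure decays exponentially in $2^{i(2-2H)}$. Hence
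$\expect{\tau^2}<\infty$. Since $\tau$ depends only on the input,
$\expect{(\sum_{t<\tau}R(t))^2}\le\sigma^2\expect{\tau^2}$.

For $t\ge\tau$, Lemma \ref{lem:structure}(b) shows that $\rho\le z_j/4$ implies
$\rho_{\lambda(t)}\le z_j$. This gives (\ref{eq:up}) and (\ref{eq:down}), because
an override can only increase the drift and does not occur when
$U(t)\ge\theta_0(t)$.
\end{proof}

For fixed $h>0$, the sum over $t$ of $(\Gamma-h(t-\tau))^+$ is at most a constant
times $(\Gamma+1)^2$. Such \emph{transient terms} therefore contribute nothing to
time averages.

\begin{lem}\label{lem:width} (Average Widths)
For each $j$ we have $\overline I_j\le\beta_j$ and
$\overline L_j\le c\chi2^{j\nu}\gamma_j^{-\alpha}$.
\end{lem}
\begin{proof}
Let $D(t)=\theta_j(t)-U(t)$. If $D(t)\le\mu_{max}$, then
$D(t+1)\le2\mu_{max}+1$. If $D(t)>\mu_{max}$, there is a smallest $i\ge j$ with
$L_i(t)>0$, and $\theta_i(t)=\theta_j(t)>U(t)$. The level is then at least $j$,
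so for $t\ge\tau$ we obtain from (\ref{eq:up}):
\[
D(t+1)\le D(t)+[X(t)-\gamma_j/4]-\gamma_j/4,\qquad
X(t)=\gamma_j-d_+(\omega(t),z_j/4)-\xi(t).
\]
Also, $D(t)\le\mu_{max}+\Gamma$ for $t\le\tau$. Sum these increments from the
last slot in $[\tau,t]$ with $D\le\mu_{max}$, or from $\tau$ if there is none.
This gives, for all $t$,
\[
D(t)\le2\mu_{max}+1+Z(t)+(\Gamma-\gamma_j(t-\tau)/4)^+,
\]
where $Z(t)$ is defined as in Lemma \ref{lem:max} with $\gamma_j$ in place of
$\gamma$. That lemma applies by Assumption \ref{as:H} and (\ref{eq:noise}). Set
$l=2\mu_{max}+1+c'2^{j\nu}\gamma_j^{-\alpha}$. For a large enough constant $c'$,
\begin{equation}\label{eq:deficit}
\overline{(D-l)^+}\le c\gamma_j^{-\alpha}\beta_j.
\end{equation}

Now let $M(t)=(L_j(t)-l)^+$. If $I_j(t)=1$, then the level exceeds $j$ or an
override occurs. In both cases $U(t)<\theta_{j+1}(t)$, that is, $L_j(t)<D(t)$.
Therefore $M(t)I_j(t)\le(D(t)-l)^+$. By (\ref{eq:L}) we have
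$M(t+1)\le|M(t)+\kappa(I_j(t)-\beta_j)|$. Squaring yields the drift bound
\[
\frac{M(t+1)^2-M(t)^2}{2\kappa}\le
-\beta_jM(t)+(D(t)-l)^++\frac\kappa2(I_j(t)-\beta_j)^2.
\]
Taking expectations and time averages gives\footnote{The first two terms have the
form of the conditional value at risk formula in \cite{ru}.}
\begin{equation}\label{eq:cvar}
\overline L_j\le l+\frac{\overline{(D-l)^+}}{\beta_j}
+\frac{\kappa\,\overline{(I_j-\beta_j)^2}}{2\beta_j}<\infty.
\end{equation}
By (\ref{eq:L}), $\kappa\sum_{t<T}(I_j(t)-\beta_j)\le L_j(T)$, and so
(\ref{eq:rate}) gives $\overline I_j\le\beta_j$. The last term of
(\ref{eq:cvar}) is then at most $\kappa$. Using (\ref{eq:deficit}) and
$\gamma_j\le G$, we get $\overline L_j\le c2^{j\nu}\gamma_j^{-\alpha}$.

Finally, suppose $\chi=0$. In each state some action with zero transmission power
has $\rho=0$. By Lemma \ref{lem:structure}(b), an override at $t\ge\tau$ adds at
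most $z_0/2$ to the excess. Let $i$ be the largest index with $L_i(t)>0$, or
$i=0$ if there is none. The excess is then at most $2z_i$, so
$I_i(t)=\cdots=I_J(t)=0$. Thus $L_i$ falls by $\kappa\beta_i$ per slot until it
is zero, and the widths of larger index stay zero. Since every width is at most
$\kappa t$ at time $t$, all widths vanish permanently after a time at most a
fixed multiple of $\tau+1$ (the multiple depends on $V$). As
$\expect{\tau^2}<\infty$, we have $\overline L_j=0$.
\end{proof}

\begin{lem}\label{lem:surplus} (Backlog above the Reserve)
$\overline{(U-\theta_0)^+}\le c\gamma^{-\alpha}$.
\end{lem}
\begin{proof}
Let $D(t)=U(t)-\theta_0(t)$ and $X(t)=d_-(\omega(t),z_0/4)+\gamma$. If $D(t)<0$,
then $D(t+1)\le G+1+\xi(t)$. If $D(t)\ge0$ and $t\ge\tau$, then (\ref{eq:down})
gives
\[
D(t+1)\le D(t)+[X(t)-\gamma/4]+[\xi(t)-\gamma/4]-\gamma/4.
\]
Also, $D(t)\le\Gamma$ for $t\le\tau$. Summing as before,
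\[
D(t)\le2G+1+Z(t)+Z'(t)+(\Gamma-\gamma(t-\tau)/4)^+,
\]
where $Z(t)$ is as in Lemma \ref{lem:max}, $Z'(0)=0$, and
$Z'(t+1)=(Z'(t)+\xi(t)-\gamma/4)^+$. Lemma \ref{lem:max} gives
$\expect{Z(t)}\le c\gamma^{-\alpha}$. Squaring the recursion for $Z'$ gives
\[
\expect{Z'(t+1)^2-Z'(t)^2}\le c-(\gamma/2)\expect{Z'(t)}.
\]
Hence $\overline{Z'}\le c/\gamma\le c'\gamma^{-\alpha}$, because $\alpha\ge1$ and
$\gamma\le G$.
\end{proof}

We now prove (\ref{eq:backlog}). Define the non-increasing function
\begin{equation}\label{eq:w}
w(u)=\delta_+(e^u/V)^{-\alpha}.
\end{equation}
Lemma \ref{lem:structure}(a) gives $\gamma_j^{-\alpha}\le32^\alpha w(2^j)$ and
$\gamma^{-\alpha}\le32^\alpha\delta_-(1/V)^{-\alpha}$. Since $2^J\le\ln V$,
\[
\sum_{j=0}^J2^{j\nu}w(2^j)\le c\sum_{j=0}^J\int_{2^{j-1}}^{2^j}u^{\nu-1}w(u)\,du
\le c\int_0^{\ln V}u^{\nu-1}w(u)\,du.
\]
Applying Lemmas \ref{lem:width} and \ref{lem:surplus} to the inequality
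$U\le\mu_{max}+\sum_jL_j+(U-\theta_0)^+$ proves (\ref{eq:backlog}).

To prove (\ref{eq:power}), let $\hat\lambda=\max\Lambda^*+1$. Let $\rho_{max}$
bound $\rho_\lambda$ over all states, all actions, and all
$\lambda\in[0,\hat\lambda]$. When $\lambda(t)\le\hat\lambda$, the definitions of
the excess and of $I_j(t)$ give
\begin{equation}\label{eq:slot}
y(\omega(t),x(t))\le q_{\omega(t)}(\lambda(t))-\lambda(t)d(t)
+2z_0+\sum_{j<J}2z_{j+1}I_j(t)+\rho_{max}I_J(t).
\end{equation}
Consider the first $n\le2^i$ slots of the frame $[2^i,2^{i+1})$, on which the
price is constant. The event $\lambda(2^i)>\hat\lambda$ has probability tending
to zero, so it contributes $o(2^i)$ to the expected energy. On its complement we
sum (\ref{eq:slot}) and take expectations. The first term contributes at most
$nP_{av}^*+cn^H$, because $q\le P_{av}^*$ and the state counts deviate from their
means by at most $cn^H$ in expectation. The second contributes at most
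$\hat\lambda\expect{U(2^i)}$, because $d(t)=U(t+1)-U(t)-\xi(t)$. This is $o(2^i)$
by (\ref{eq:rate}) and (\ref{eq:backlog}). Over all frames before time $T$, these
errors sum to $o(T)$. Using $\overline I_j\le\beta_j$ and $\beta_J\le V^{-2}$,
\[
\overline P_{tot}-P_{av}^*\le
\frac1{4V}\Big(e+\sum_{j\ge0}\exp(-2^{j+1})\Big)+\frac{\rho_{max}}{V^2}
\le\frac3{4V}+\frac{\rho_{max}}{V^2}.
\]
Taking $V_0\ge4\rho_{max}$ proves Theorem \ref{thm:performance}. \qed

\section{Examples}\label{section:examples}

We evaluate $B(V)$ in three scenarios. Note first that if
$\delta_\pm(z)=\Theta(z^p)$ as $z\to0$ for some $p>0$, then
$B(V)=\Theta(V^{p\alpha})$, because $u^{\nu-1}e^{-p\alpha u}$ is integrable.

\subsection{Scenario I: Time Sharing}

An optimal stationary policy $(x_\omega)$ has zero excess and zero mean drift.
Suppose that in some state it mixes pairs $(k,P)$ with different drifts. Changing
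the mixture costs no excess, so $\delta_\pm(0)>0$. Hence
$B(V)=\Theta((\ln V)^{1/(2-2H)})$ if $\chi=1$, and $B(V)=\Theta(1)$ if $\chi=0$.
The mixing can be between compression options. Thus compression can give
polylogarithmic delay even when the rate-power curve is strictly concave.

\subsection{Scenario II: Logarithmic Rate-Power Curve}

Let $C(P,s)=\ln(1+sP)$ with $s>0$ and $\script P=[0,P_{max}]$. Suppose that at
price $\lambda^*$ the optimal mean output is unique for each $a$, and the optimal
power is interior for some $s$. Then $g_+=g_-$, and so $\delta_\pm(0)=0$. Power
is a strongly convex function of rate and $\script K$ is finite. Therefore
changing the drift by a small amount $h$ costs excess $\Omega(h^2)$ in every
state. It costs $O(h^2)$ in a state with interior power. Hence
$\delta_\pm(z)=\Theta(\sqrt z)$ and $B(V)=\Theta(V^{H/(2-2H)})$.

For $H=1/2$ this is the square root law, without the logarithmic factors of
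\cite{neely07,hn}. For nondegenerate Gaussian inputs with $H>2/3$, it shows that
no causal policy has an $[O(1/V),O(V)]$ tradeoff, although these inputs are
ergodic.

\subsection{Scenario III: A Corner}

Suppose $\Lambda^*$ has length $2r>0$. The inequalities
$\rho_{\lambda^*\pm r}\ge0$ give
$\rho(\omega,x)\ge r|d(\omega,x)-q_\omega'(\lambda^*)|$. Since $q'(\lambda^*)=0$,
we have $\delta_\pm(z)\le z/r$. With Lemma \ref{lem:structure}(a) this yields
$B(V)=\Theta(V^{H/(1-H)})$, which is the largest possible order.

\section{Conclusion}

The backlog needed to operate near minimum power is determined, up to a constant
factor, by the Hurst parameter and by the costs of filling and draining the
queue. A reserve whose layers are sized by virtual queues attains this backlog
without statistical knowledge. The upper bound needs only a tail condition on the
input, while the lower bound is proved for nondegenerate Markov and Gaussian
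inputs. We have not optimized the constants or the convergence time, and we have
not treated the distortion constraints of \cite{ns}.

\section*{Appendix A -- Proof of Lemma \ref{lem:inputs}}

Let $\tilde g=g-\expect{g(\omega(0))}$. For a Markov input with transition matrix
$\Pi$, let $\hat g$ solve $\hat g-\Pi\hat g=\tilde g$. It can be chosen bounded
uniformly over $|g|\le1$. Then
\begin{equation}\label{eq:poisson}
\sum_{t<n}\tilde g(\omega(t))=\hat g(\omega(0))-\hat g(\omega(n))
+\sum_{t<n}\big[\hat g(\omega(t+1))-\Pi\hat g(\omega(t))\big].
\end{equation}
The last sum is a martingale with bounded increments, and Azuma's inequality
gives the claim.

For a Gaussian input we use the following inequality from \cite{cdp}. If
$Y_1,\ldots,Y_n$ are jointly Gaussian with mean zero and variance one, and their
covariance matrix has largest eigenvalue at most $p$, then for non-negative
measurable functions $\varphi_i$:
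\[
\expect{\prod_i\varphi_i(Y_i)}\le\prod_i\expect{\varphi_i(Y_i)^p}^{1/p}.
\]
The Fourier transform of a unit vector $v\in\mathbb R^n$ satisfies
$|\hat v|^2\le n$ and $\int|\hat v|^2=2\pi$. Splitting the integral at $|u|=1/n$
and using (\ref{eq:spectrum}) gives $\int f|\hat v|^2\le cn^{2H-1}$. We can thus
take $p=cn^{2H-1}\ge1$. For $u\ge0$, let $\varphi_i(Y)$ be the mean of
$\exp(u\tilde g(F(Y,\zeta)))$ over $\zeta$. Jensen's inequality and Hoeffding's
lemma give
\[
\expect{\exp\Big(u\sum_{t<n}\tilde g(\omega(t))\Big)}
\le\expect{\exp(pu\tilde g(\omega(0)))}^{n/p}\le\exp(npu^2/2).
\]
Chernoff's bound proves the claim, with a constant that does not depend on $F$.
\qed

\section*{Appendix B -- Proof of Theorem \ref{thm:converse}}

We use a change of measure that produces a sequence of increasingly unlikely
lulls. Given a slot $t_0$, integers $0\le j_0\le j_1$, and numbers
$h_j\in(0,1]$, let $\script T_{j_0},\ldots,\script T_{j_1}$ be consecutive
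intervals starting at $t_0$, with lengths $n_j=\lceil(2^j/h_j^2)^\nu\rceil$.
Since $\nu\ge1$ and $2\nu-1=\alpha$,
\begin{equation}\label{eq:lengths}
h_j^2n_j\ge2^j,\qquad h_jn_j\ge2^{j\nu}h_j^{-\alpha}.
\end{equation}

\begin{lem}\label{lem:tilt}
For a nondegenerate input there are constants $c_1>0$ and $h_*\in(0,1]$ with the
following property. Suppose that either
\begin{enumerate}
\item[(a)] $g\in\{g_+,-g_-\}$ has mean zero, and all $h_j\le h_*$; or
\item[(b)] $g=g_+$, $\chi=1$, and there is a single interval, with $h_j=h_*$.
\end{enumerate}
Then there is an input law $\Q$, equal to the true law before $t_0$, such that
for each $j$:
\begin{gather}
\Q\Big[\sum_{t\in\script T_j}g(\omega(t))>-h_jn_j\Big]\le c_12^{-j},\label{eq:tilt1}\\
\Q[E]\le\exp(c_12^j)\Pr[E]^{1/2}.\label{eq:tilt2}
\end{gather}
Here $E$ is any event determined by the input through the end of $\script T_j$
and by randomness independent of the input.
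\end{lem}
\begin{proof} See Appendix C. \end{proof}

Fix a causal policy with $\overline P_{tot}\le P_{av}^*+1/V$. We may assume
$\overline U<\infty$. Since $U(t+1)\ge R(t)$, we have
$\overline U\ge r_{min}>0$. Let $d(t)$ and $\rho(t)$ be the drift and the excess
at price $\lambda^*$ of the pair $(k(t),P_{tran}(t))$. Define
\[
W(t)=(\mu(t)-U(t))^+,\quad \xi(t)=R(t)-m(A(t),k(t)),\quad
\varepsilon(t)=\rho(t)+\lambda^*W(t).
\]
Then $U(t+1)-U(t)=d(t)+W(t)+\xi(t)$, and hence
\[
\expect{P_{tot}(t)}=P_{av}^*+\expect{\varepsilon(t)}-\lambda^*\expect{U(t+1)-U(t)}.
\]
By (\ref{eq:rate}), it follows that $\overline\varepsilon\le1/V$.

Define $\psi_\pm(z)=[\delta_\pm(z)-\delta_\pm(0)]/p_{min}+z/\lambda^*$. By Lemma
\ref{lem:structure}(a), $\psi_\pm(z)\to0$ as $z\to0$, and
$\psi_\pm\le c\delta_\pm$ on $[0,1]$. In every state,
$|d_\pm(\omega,z)-g_\pm(\omega)|\le[\delta_\pm(z)-\delta_\pm(0)]/p_{min}$.
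Suppose that $\varepsilon(t)$ has average at most $z$ over an interval of $n$
slots. By Jensen's inequality, the change $\Delta U$ in backlog over this
interval satisfies
\begin{equation}\label{eq:move}
\sum[g_-(\omega(t))+\xi(t)]-n\psi_-(z)\le\Delta U
\le\sum[g_+(\omega(t))+\xi(t)]+n\psi_+(z).
\end{equation}

In each use of Lemma \ref{lem:tilt} we first fix the interval lengths. We then
draw $t_0$ independently and uniformly from $\{0,\ldots,T-1\}$. For large $T$,
under the true law,
\begin{equation}\label{eq:start}
\expect{U(t_0+r)}\le2\overline U,\qquad\expect{\varepsilon(t_0+r)}\le2/V
\end{equation}
for all $r$ from $0$ to the total length of the intervals. Averaging over $t_0$
preserves (\ref{eq:tilt1}), and it preserves (\ref{eq:tilt2}) by concavity of the
square root.

Let $M=2c_1+2$ and $\hat z_j=\exp(M2^j)/V$. Call $\script T_j$ \emph{good} if
\[
\sum_{\script T_j}g(\omega(t))\le-h_jn_j,\qquad
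\Big|\sum_{\script T_j}\xi(t)\Big|\le\frac{h_jn_j}3,\qquad
\frac1{n_j}\sum_{\script T_j}\varepsilon(t)\le\hat z_j.
\]
Under $\Q$, the first condition fails with probability at most $c_12^{-j}$. The
$\xi(t)$ remain martingale differences under $\Q$, so by Chebyshev's inequality
and (\ref{eq:lengths}) the second fails with probability at most
$9\sigma^22^{-j}$. By (\ref{eq:start}), the third fails with true probability at
most $2\exp(-M2^j)$. Causality allows us to apply (\ref{eq:tilt2}), so it fails
with $\Q$-probability at most $\sqrt2\exp(-2^j)$.

Fix a constant $j_0$ so that these bounds sum to at most $1/2$ over $j\ge j_0$.
Then with $\Q$-probability at least $1/2$, all intervals in use are good. Let
$j_1$ be the largest integer with $M2^{j_1}\le\frac12\ln V$. For large $V$ we
have $j_1\ge j_0$, and $\hat z_j\le V^{-1/2}$ for $j\le j_1$.

\emph{The first term of $B(V)$.} If $\delta_-(0)>0$, this term is bounded and
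$\overline U\ge r_{min}$ suffices. Otherwise, use case (a) with $g=-g_-$ and the
single interval $\script T_{j_0}$. Take $h_{j_0}=3\psi_-(\hat z_{j_0})$, which is
at most $h_*$ for large $V$. If the interval is good, then (\ref{eq:move}) gives
$U(t_0+n_{j_0})\ge h_{j_0}n_{j_0}/3$. By (\ref{eq:tilt2}), this event has true
probability at least $\frac14\exp(-2c_12^{j_0})$, a constant. By
(\ref{eq:lengths}), (\ref{eq:start}), and Lemma \ref{lem:structure}(a),
\[
\overline U\ge ch_{j_0}^{-\alpha}\ge c'\delta_-(1/V)^{-\alpha}.
\]

\emph{The second term, when $\chi=1$ and $\delta_+(0)=0$.} Use case (a) with
$g=g_+$ and $h_j=3\psi_+(\hat z_j)$ for $j_0\le j\le j_1$. These are at most
$h_*$ for large $V$. By (\ref{eq:move}), the backlog falls by at least $h_jn_j/3$
over each good interval. It cannot become negative, so
$U(t_0)\ge\sum_jh_jn_j/3$ with $\Q$-probability at least $1/2$. By causality,
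$U(t_0)$ has the same distribution under $\Q$ as under the true law. With $w$ as
in (\ref{eq:w}), we obtain
\begin{equation}\label{eq:sum}
\overline U\ge c\sum_{j=j_0}^{j_1}2^{j\nu}w(M2^j)
\ge c'\int_{M2^{j_0}}^{\frac12\ln V}u^{\nu-1}w(u)\,du.
\end{equation}
Two parts of the range $[0,\ln V]$ are missing. By Lemma \ref{lem:structure}(a),
the integral over $[0,M2^{j_0}]$ is at most $cw(0)\le c'w(M2^{j_0})$, which is a
constant times the first term of the sum. Since $w$ is non-increasing, the
integral over $[\frac12\ln V,\ln V]$ is at most $2^\nu$ times the integral over
$[\frac14\ln V,\frac12\ln V]$. Thus (\ref{eq:sum}) bounds the whole second term
by $c\overline U$.

\emph{The second term, when $\chi=1$ and $\delta_+(0)>0$.} This term is at most
$c(\ln V)^\nu$. Use case (b) with the single interval $\script T_{j_1}$ starting
at $t_0$. For large $V$ we have $\psi_+(\hat z_{j_1})\le h_*/3$. The preceding
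argument gives $\overline U\ge ch_*n_{j_1}\ge c'(\ln V)^\nu$.

Each term of $B(V)$ is therefore at most $c\overline U$. \qed

\section*{Appendix C -- Proof of Lemma \ref{lem:tilt}}

\emph{Markov inputs.} Here $\nu=1$. In case (a), $g$ is not identically zero.
Otherwise, the states $(0,s)$ would show that the corresponding function
$\mu_\pm$ vanishes, and then $g_\pm$ would have mean at least $r_{min}>0$. On a
self-transition at $\omega$, the martingale increment in (\ref{eq:poisson})
equals $g(\omega)$. The central limit theorem for $\sum g(\omega(t))$ therefore
has positive variance. Hence there are $c_2\in(0,1]$ and $n_*$ such that, given
any past, the sum of the next $n\ge n_*$ values of $g$ is at most $-c_2\sqrt n$
with probability at least $1/4$.

Let $l_j=\lfloor c_2^2/(2h_j^2)\rfloor$, and take $h_*$ so small that
$l_j\ge n_*$. Split $\script T_j$ into blocks with lengths in $[l_j,2l_j]$. There
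are at most $c2^j$ blocks, and each block length $n$ satisfies
$c_2\sqrt n\ge h_jn$. Define $\Q$ by generating the blocks in order, each from
its conditional law given the past and given that its sum is at most
$-c_2\sqrt n$. The event in (\ref{eq:tilt1}) then has probability zero. Each
block multiplies the likelihood ratio by at most $4$. The ratio through
$\script T_j$ is thus at most $\exp(c2^j)$, which implies (\ref{eq:tilt2}).

In case (b), there is an $s$ with $g_+(0,s)=-\mu_+(s)<0$. Take
$h_*\le\mu_+(s)/2$. Under $\Q$, let the chain follow a shortest path to $(0,s)$
and stay there for the rest of the interval. The likelihood ratio is at most
$\exp(cn_j)\le\exp(c'2^j)$. The event in (\ref{eq:tilt1}) is impossible for large
$j$, and the remaining $j$ are covered by increasing $c_1$.

\emph{Gaussian inputs.} Let $\bar g(v)=\expect{g(F(Y(0)+v,\zeta(0)))}$.
Differentiating the Gaussian density gives
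$\bar g'(0)=\expect{Y(0)g(\omega(0))}\ne0$. In case (a), $\bar g(0)=0$. Thus for
small $h_*$ there are numbers $v_j$ with $|v_j|\le ch_j$ and
$\bar g(v_j)\le-2h_j$. In case (b), such a number exists by Definition
\ref{def:nondeg}, once $h_*$ is fixed small enough.

Let $\Q$ be the law obtained by adding $v_j$ to $Y(t)$ for $t\in\script T_j$.
Nothing changes before $t_0$. Appendix A, applied to $F(\cdot+v_j,\cdot)$, bounds
the probability in (\ref{eq:tilt1}) by
$c\exp(-h_j^2n_j^{2-2H}/c)\le c\exp(-2^j/c)$.

For (\ref{eq:tilt2}), only the shift $v=\sum_{i\le j}v_i1_{\script T_i}$ matters.
By the Cameron--Martin theorem, the law of $Y+v$ has a density with respect to
the law of $Y$. This density has second moment $\exp(\|v\|^2)$, where
\[
\|v\|^2=\frac1{(2\pi)^2}\int_{-\pi}^{\pi}\frac{|\hat v(u)|^2}{f(u)}\,du.
\]
For an interval $\script T$ of length $n$, (\ref{eq:spectrum}) gives
\[
\|1_{\script T}\|^2\le c\int_0^\pi\min[n^2,u^{-2}]\,u^{2H-1}du\le c'n^{2-2H}.
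\]
By the triangle inequality,
$\|v\|\le c\sum_{i\le j}h_in_i^{1-H}\le c'2^{j/2}$. The Cauchy--Schwarz
inequality now yields (\ref{eq:tilt2}). \qed

\section*{Appendix D -- Proof of Lemma \ref{lem:max}}

For $l\le t$, let $\Sigma_l$ be the sum of the last $l$ terms before time $t$. We
first show that for $x>0$:
\begin{equation}\label{eq:chain}
\Pr\Big[\max_{l\le\min[n,t]}\Sigma_l\ge x\Big]\le c\exp(-x^2/(cn^{2H})).
\end{equation}
By changing $c$, we can assume that $n$ is a power of two and $x\ge n^H$. Each
$\Sigma_l$ is a sum over dyadic blocks, with at most one block of each length
$n2^{-i}$. If $\Sigma_l\ge x$, then for some $i$ one of the at most $2^i$ blocks
of that length has sum at least $(1-2^{-H/2})2^{-iH/2}x$. The union bound gives
probability at most $\sum_{i\ge0}2^ic\exp(-2^{iH}x^2/(cn^{2H}))$, which proves
(\ref{eq:chain}).

Now let $x\ge G$ and $n=\lceil x/\gamma\rceil\le2x/\gamma$. If $Z(t)\ge x$, then
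$\Sigma_l\ge x+\gamma l/4$ for some $l$. For the smallest $i\ge0$ with
$l\le2^in$, this implies $\Sigma_l\ge2^ix/8$. By (\ref{eq:chain}),
\[
\Pr[Z(t)\ge x]\le\min\Big[1,\ \sum_{i\ge0}c
\exp\big(-2^{i(2-2H)}x^{2-2H}\gamma^{2H}/c\big)\Big]
\le c'\exp(-x^{2-2H}\gamma^{2H}/c').
\]
For $x<G$ the last bound also holds after increasing $c'$, because
$x^{2-2H}\gamma^{2H}\le G^2$. Substituting $x=u\gamma^{-\alpha}$ gives
$\Pr[Z(t)\ge u\gamma^{-\alpha}]\le c'\exp(-u^{1/\nu}/c')$. Integrating this tail
proves the lemma. \qed

\end{document}
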